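\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{A Short Proof of the Optimal Rates for Averaged SGD\\ in the Neural Tangent Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nitanda and Suzuki proved that averaged stochastic gradient descent on a sufficiently wide two-layer network attains the minimax rate associated with its neural tangent kernel.
We give a self-contained proof of their theorem in about two pages, with the same assumptions and learning rates and with explicit constants.
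The main step is a short induction that bounds the mean square residual of kernel SGD at each fixed input.
The risk bound then follows from one closed formula for the iterates, and a scalar recursion carries it over to the network.
The proof uses no operator concentration, uniform law of large numbers, random feature theory or earlier convergence theorem for SGD.
\end{abstract}

\section{Introduction}

A wide neural network trained by a gradient method behaves like a kernel method for the \emph{neural tangent kernel} (NTK) \citep{jacot}.
In a reproducing kernel Hilbert space (RKHS), one pass of averaged stochastic gradient descent (ASGD) over $T$ examples has excess risk $O(T^{-2r\beta/(2r\beta+1)})$, where $r$ measures the smoothness of the target and $\beta$ the decay of the eigenvalues \citep{db,dfb}.
This rate is minimax optimal \citep{cdv,bm}.
\citet{ns} joined the two theories by proving the same rate for overparameterized two-layer networks.

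Their proof passes through the random RKHS of the width-$M$ tangent kernel.
The target generally lies outside this space, so its covariance operator, ridge solution and degrees of freedom must each be compared with their limits.
This takes a Bernstein inequality for operators, a uniform law of large numbers, and random feature estimates of \citet{rr} and \citet{crr}.
Inside the random space, the error is analyzed through a deterministic recursion, a noiseless stochastic recursion and a noise recursion.
The last of these is bounded by a lemma of \citet{prb}.

\paragraph{Motivation.}
None of these auxiliary objects occurs in the final bound, which involves only the limiting kernel. This suggests the following question.
\begin{center}
\emph{Can the theorem be proved from Taylor's formula and second moments alone?}
\end{center}
We show that it can.

\subsection{Contributions}

We prove the main theorem of \citet{ns} in full (Theorem~\ref{thm:main}) and recover their two corollaries.
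Beyond calculus and elementary probability, the proof of the theorem uses only the spectral description of an RKHS.
It also shows that one term of the original bound and the upper limit on the regularization parameter can be dropped, and it gives an explicit width that is independent of the input dimension.

\subsection{Technical Challenge}

The main difficulty is that the gradient noise depends on the current iterate.
To obtain a rate that improves with $\beta$, we want the noise covariance to be at most a constant times the covariance operator of the kernel.
A bound on the risk of the iterates controls only the trace of the noise covariance.
An almost sure bound on the residual would suffice, but the obvious one grows with the number of steps.
The quantity that works lies between the two.

\begin{proposition}[Informal]
Let $g^{(t)}$ be the iterates of regularized SGD in an RKHS $\cH$ that contains the target $g_\rho$. Uniformly in $t$, in $x$ and in the regularization parameter,
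\[
\E\big[(y_t-g^{(t)}(x_t))^2\,\big|\,x_t=x\big]\le V:=2+24\|g_\rho\|_{\cH}^2 .
\]
\end{proposition}

The bound reproduces itself. Label noise and the bias of $g^{(t)}(x)$ contribute at most $V/2$, and if the bound held at all earlier steps, the variance of $g^{(t)}(x)$ is also at most $V/2$ (Lemma~\ref{lem:noise}).
All of the noise can then be handled as if it were additive.

The second difficulty, emphasized by \citet{ns}, is that the network and the kernel method must be close in $L_2(\rho_X)$, and not only on the training inputs.
We take the mean square of their difference over the initialization, the examples and an independent test input.
In a one-pass algorithm the next training input is itself an independent test input, so this single number satisfies a closed recursion (Proposition~\ref{prop:net}).
The gap between the finite-width kernel and its limit enters only through the variance of an average of independent scalars.

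\subsection{Additional Related Work}

Expanding SGD as its mean plus a sum of martingale differences is classical \citep{pj,yp,ty}, and \citet{yp} combine such an expansion with an induction on the risk.
The computation that follows Lemma~\ref{lem:noise} is the one used for additive noise by \citet{bmo} and \citet{dfb}.
For true stochastic gradients, those papers introduce separate bias and variance processes and auxiliary semi-stochastic recursions.
The closest precedent for Lemma~\ref{lem:noise} is the ``crude bound'' of \citet{jain}, by which the stationary covariance of unregularized SGD is at most a multiple of the identity; see also \citet{zou}, \citet{meterez} and \citet{kahale} for later analyses based on the bias--variance split.
Our lemma uses the same self-bounding mechanism, but applies it to the whole residual at a fixed input. One induction therefore covers the label noise, the initial error and the regularization.

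Linearizing a wide network through its small Hessian is standard \citep{cob,lzb}, and \citet{nm} use it for the present model.
Transferring risk bounds directly from the limiting kernel is also known.
\citet{lai} do so for gradient flow, and \citet{zhou} for gradient descent and multi-pass SGD on deep networks, both through uniform convergence of the tangent kernel.
The SGD comparison of \citet{zhou} has an additive error of the order of the learning rate, so it does not give Theorem~\ref{thm:main}, where the learning rate may be constant.
Polynomial widths are obtained through the finite-width RKHS by \citet{nm} for batch gradient descent, and by \citet{cgs} for the last iterate of SGD with capacity-independent rates.
We do not try to match their widths.

\section{Preliminary}

Let $(X,Y)\sim\rho$ take values in $\mathbb{R}^d\times\mathbb{R}$, let $\rho_X$ be the law of $X$, and write $L_2=L_2(\rho_X)$.
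All functions are restricted to $\cX=\mathrm{supp}(\rho_X)$, which will be compact.
The target is $g_\rho(x)=\E[Y\mid X=x]$. Under the loss $\frac12(g(x)-y)^2$, the excess risk of $g$ equals $\frac12\|g-g_\rho\|_{L_2}^2$.

\paragraph{Two-layer neural networks.}
For an even width $M$, a bias scale $\gamma$ and parameters $\Theta=(a_j,b_j,c_j)_{j=1}^M\in(\mathbb{R}\times\mathbb{R}^d\times\mathbb{R})^M$, let
\[
g_\Theta(x)=\frac1{\sqrt M}\sum_{j=1}^M a_j\,\sigma(b_j^\top x+\gamma c_j).
\]

\paragraph{Symmetric initialization.}
For $j\le M/2$, draw $b_j^{(0)}$ independently and uniformly from the unit sphere $\mathbb{S}^{d-1}$, and set $b_{j+M/2}^{(0)}=b_j^{(0)}$, $a_j^{(0)}=1$ and $a_{j+M/2}^{(0)}=-1$.
All $c_j^{(0)}$ are zero. Paired neurons cancel, so $g_{\Theta^{(0)}}=0$.
The output scale, called $R$ by \citet{ns}, is $1$ here as in their assumptions.

\paragraph{Averaged stochastic gradient descent.}
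The examples $(x_t,y_t)\sim\rho$ are independent of each other and of $\Theta^{(0)}$.
With learning rate $\eta>0$ and regularization parameter $\lambda>0$, the algorithm computes
\begin{equation}\label{eq:sgd}
\Theta^{(t+1)}=\Theta^{(t)}+\eta\big(y_t-g_{\Theta^{(t)}}(x_t)\big)\nabla_\Theta g_{\Theta^{(t)}}(x_t)-\eta\lambda\big(\Theta^{(t)}-\Theta^{(0)}\big)
\end{equation}
and returns the network with parameters $\overline\Theta^{(T)}=\frac1{T+1}\sum_{t=0}^T\Theta^{(t)}$.
We write $\E$ for expectation over the examples and $\E_0$ for expectation over $\Theta^{(0)}$.

\paragraph{Integral and covariance operators.}
Let $k$ be a continuous positive semidefinite kernel on $\cX$ with $k(x,x)\le12$, let $\cH$ be its RKHS, and put $K_x=k(x,\cdot)$.
The operator $\Sigma f=\int f(x)K_x\,\mathrm d\rho_X(x)$ acts on both $L_2$ and $\cH$.
By the reproducing property $h(x)=\langle h,K_x\rangle_\cH$,
\[
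\langle h,\Sigma h\rangle_\cH=\|h\|_{L_2}^2\quad(h\in\cH),\qquad \|K_x\|_\cH^2\le12,\qquad 0\preceq\Sigma\preceq12I .
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with $L_2$-orthonormal eigenfunctions $\phi_i$.
By Mercer's theorem, the functions $e_i=\sqrt{\lambda_i}\,\phi_i$ form an orthonormal basis of $\cH$ \citep[Section~4.5]{sc}.
We define $\Sigma^pf=\sum_i\lambda_i^p\langle f,\phi_i\rangle_{L_2}\phi_i$ and the degrees of freedom
\[
\cN(\lambda)=\mathrm{Tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}.
\]
If $g\in\Sigma^r(L_2)$ with $r\in[1/2,1]$, then $g\in\cH$ and, since $\lambda_i^{2r-1}\le12$,
\begin{equation}\label{eq:norms}
\|g\|_\cH^2=\|\Sigma^{-1/2}g\|_{L_2}^2\le12\,\|\Sigma^{-r}g\|_{L_2}^2 .
\end{equation}

\section{Main Results: Minimax Optimal Convergence Rates}

The three results below are due to \citet{ns}. The new proofs are in the Appendix.

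\paragraph{Neural tangent kernel.}
The NTK is $k_\infty(x,x')=\E_b[\psi(b;x,x')]$, where $b$ is uniform on $\mathbb{S}^{d-1}$ and
\[
\psi(b;x,x')=\sigma(b^\top x)\sigma(b^\top x')+(x^\top x'+\gamma^2)\,\sigma'(b^\top x)\sigma'(b^\top x').
\]
Unless another kernel is named, $\cH$, $\Sigma$, $\lambda_i$ and $\cN$ refer to $k=k_\infty$.

\subsection{Global Convergence Analysis}

\begin{assumption}\leavevmode
\begin{description}
\item[(A1)] $\|\sigma''\|_\infty\le C$ for some $C>0$, $\|\sigma'\|_\infty\le2$, and $|\sigma(u)|\le1+|u|$ for all $u$.
\item[(A2)] $\cX$ lies in the Euclidean unit ball, $|Y|\le1$, and $\gamma\in[0,1]$.
\item[(A3)] $g_\rho\in\Sigma^r(L_2)$ for some $r\in[1/2,1]$.
\item[(A4)] $\lambda_i\le L\,i^{-\beta}$ for all $i$, for some $L>0$ and $\beta>1$.
\end{description}
\end{assumption}

\paragraph{Remark.}
Under (A1) and (A2) we have $|\psi|\le 4+2\cdot4=12$, so $k_\infty$ is a kernel of the kind described above.
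The original (A4) also bounds $\lambda_i$ from below, which matters only for the minimax lower bound.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\lambda>0$ and $4(6+\lambda)\eta\le1$.
Given $\epsilon>0$, $\delta\in(0,1)$ and $T\ge1$, there is an $M_0$, depending only on $\epsilon,\delta,T$ and $C$, with the following property.
For each width $M\ge M_0$, with probability at least $1-\delta$ over $\Theta^{(0)}$,
\begin{equation}\label{eq:main}
\E\|g_{\overline\Theta^{(T)}}-g_\rho\|_{L_2}^2
\le\epsilon+4\lambda^{2r}\|\Sigma^{-r}g_\rho\|_{L_2}^2
+\frac{\|g_\rho\|_\cH^2}{\lambda\eta^2(T+1)^2}
+\frac{4+48\|g_\rho\|_\cH^2}{T+1}\,\cN(\lambda).
\end{equation}
\end{theorem}

\paragraph{Remark.}
By \eqref{eq:norms}, the right side of \eqref{eq:main} is at most
\begin{align*}
\epsilon&+\alpha\Big(\lambda^{2r}\|\Sigma^{-r}g_\rho\|_{L_2}^2+\frac{\|g_\rho\|_\cH^2}{T+1}+\frac{\|g_\rho\|_\cH^2}{\lambda\eta^2(T+1)^2}\Big)\\
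&+\frac{\alpha}{T+1}\Big(1+\|g_\rho\|_{L_2}^2+\|\Sigma^{-r}g_\rho\|_{L_2}^2\Big)\cN(\lambda)
\end{align*}
with $\alpha=576$. This is the bound in Theorem~1 of \citet{ns}, which is stated there for $\lambda\le\|\Sigma\|_{\mathrm{op}}$ and an unspecified universal $\alpha$.

\subsection{Optimal Convergence Rate}

Balancing the second and fourth terms of \eqref{eq:main} gives the minimax rate of \citet{cdv}.

\begin{corollary}\label{cor:rate}
Assume (A1)--(A4), and take $\lambda=T^{-\beta/(2r\beta+1)}$ in Theorem~\ref{thm:main}.
For each $M\ge M_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\E\|g_{\overline\Theta^{(T)}}-g_\rho\|_{L_2}^2\le\epsilon+\alpha'\,T^{-\frac{2r\beta}{2r\beta+1}}\big(1+\|\Sigma^{-r}g_\rho\|_{L_2}^2\big),
\end{equation}
where $\alpha'$ depends only on the constants $\eta$, $L$ and $\beta$.
\end{corollary}

\subsection{Explicit Rate for Smooth Approximations of ReLU}

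Here the network uses a smooth activation $\sigma^{(s)}$, while $\Sigma$ is the operator of the NTK of the ReLU $u\mapsto\max\{u,0\}$.

\begin{assumption}\leavevmode
\begin{description}
\item[(A1$'$)] Each $\sigma^{(s)}$ satisfies (A1), with $C$ allowed to depend on $s$. As $s\to\infty$, $\sigma^{(s)}$ and its derivative tend almost everywhere to the ReLU and its derivative.
\item[(A2$'$)] $\rho_X$ is uniform on $\mathbb{S}^{d-1}$ with $d\ge2$, $|Y|\le1$, and $\gamma\in(0,1]$.
\item[(A3$'$)] (A3) holds for the NTK of the ReLU.
\end{description}
\end{assumption}

\begin{corollary}\label{cor:relu}
Assume (A1\/$'$)--(A3\/$'$). Fix $\epsilon>0$, $\delta\in(0,1)$ and $T\ge1$, and let $\lambda=T^{-d/(2rd+d-1)}$ and $4(6+\lambda)\eta\le1$.
For every sufficiently large $s$ there is an $M_0$ such that, for each $M\ge M_0$, with probability at least $1-\delta$,
\[
\E\|g_{\overline\Theta^{(T)}}-g_\rho\|_{L_2}^2\le\epsilon+\alpha'\,T^{-\frac{2rd}{2rd+d-1}}\big(1+\|\Sigma^{-r}g_\rho\|_{L_2}^2\big),
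\]
where $\alpha'$ depends only on $\eta$ and $d$.
\end{corollary}

\section{Conclusion}

The optimal rate for ASGD in the NTK regime follows from two second-moment estimates.
The residual of kernel SGD is bounded in mean square at each input, and the network follows kernel SGD in mean square at a fresh input.
Because we use only second moments, our width grows like $1/\delta$, and we compare the two dynamics in $L_2$ rather than uniformly. The theorem requires nothing more.

\begin{thebibliography}{99}\small
\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bach and Moulines(2013)]{bmo} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem[Bietti and Mairal(2019)]{bietti} A.~Bietti and J.~Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.
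\bibitem[Blanchard and M\"ucke(2018)]{bm} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 18, 2018.
\bibitem[Cao et~al.(2024)]{cgs} D.~Cao, Z.-C.~Guo and L.~Shi. Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks. arXiv:2407.07670, 2024.
\bibitem[Caponnetto and De~Vito(2007)]{cdv} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.
\bibitem[Carratino et~al.(2018)]{crr} L.~Carratino, A.~Rudi and L.~Rosasco. Learning with SGD and random features. \emph{NeurIPS}, 2018.
\bibitem[Chizat et~al.(2019)]{cob} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Dieuleveut and Bach(2016)]{db} A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.}, 44, 2016.
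\bibitem[Dieuleveut et~al.(2017)]{dfb} A.~Dieuleveut, N.~Flammarion and F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{JMLR}, 18, 2017.
\bibitem[Geifman et~al.(2020)]{geifman} A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs and R.~Basri. On the similarity between the Laplace and neural tangent kernels. \emph{NeurIPS}, 2020.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Jain et~al.(2017)]{jain} P.~Jain, S.~M.~Kakade, R.~Kidambi, P.~Netrapalli, V.~K.~Pillutla and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.
\bibitem[Kahal\'e(2026)]{kahale} N.~Kahal\'e. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.
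\bibitem[Lai et~al.(2023)]{lai} J.~Lai, M.~Xu, R.~Chen and Q.~Lin. Generalization ability of wide neural networks on $\mathbb{R}$. arXiv:2302.05933, 2023.
\bibitem[Liu et~al.(2020)]{lzb} C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem[Meterez et~al.(2025)]{meterez} A.~Meterez, D.~Morwani, C.-A.~Oncescu, J.~Wu, C.~Pehlevan and S.~Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.
\bibitem[Nguyen and M\"ucke(2023)]{nm} M.~Nguyen and N.~M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
\bibitem[Nitanda and Suzuki(2021)]{ns} A.~Nitanda and T.~Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. \emph{ICLR}, 2021. arXiv:2006.12297.
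\bibitem[Pillaud-Vivien et~al.(2018)]{prb} L.~Pillaud-Vivien, A.~Rudi and F.~Bach. Exponential convergence of testing error for stochastic gradient methods. \emph{COLT}, 2018.
\bibitem[Polyak and Juditsky(1992)]{pj} B.~T.~Polyak and A.~B.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem[Rudi and Rosasco(2017)]{rr} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.
\bibitem[Steinwart and Christmann(2008)]{sc} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Tarr\`es and Yao(2014)]{ty} P.~Tarr\`es and Y.~Yao. Online learning as stochastic approximation of regularization paths. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem[Ying and Pontil(2008)]{yp} Y.~Ying and M.~Pontil. Online gradient descent learning algorithms. \emph{Found. Comput. Math.}, 8, 2008.
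\bibitem[Zhou et~al.(2026)]{zhou} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft and Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
\bibitem[Zou et~al.(2021)]{zou} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~M.~Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{COLT}, 2021.
\end{thebibliography}

\appendix
\renewcommand{\thetheorem}{\Alph{theorem}}
\renewcommand{\thelemma}{\Alph{lemma}}
\renewcommand{\theproposition}{\Alph{proposition}}
\setcounter{theorem}{0}
\setcounter{lemma}{0}
\setcounter{proposition}{0}

\part*{\Large Appendix}

Throughout, $T\ge1$, $\lambda>0$ and $4(6+\lambda)\eta\le1$. We use the last condition in the form
\[
12\eta\le\tfrac12,\qquad \eta(12+\lambda)\le1 .
\]

\section{Proof of the Main Results}

\subsection{Reference ASGD}

For a kernel $k$, run SGD in its RKHS on the same examples as the network:
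\begin{equation}\label{eq:ref}
g^{(0)}=0,\qquad g^{(t+1)}=(1-\eta\lambda)g^{(t)}+\eta\big(y_t-g^{(t)}(x_t)\big)K_{x_t},
\end{equation}
and put $\overline g^{(T)}=\frac1{T+1}\sum_{t=0}^Tg^{(t)}$. These iterates do not depend on $M$ or $\Theta^{(0)}$.
The next two statements are proved in Appendices~\ref{app:net} and~\ref{app:ker}.

\begin{proposition}\label{prop:net}
Assume (A1) and (A2), and let $k=k_\infty$. There is a $\kappa\ge1$, depending only on $C$, such that for $M\ge\kappa T^6$,
\[
\E_0\E\|g_{\overline\Theta^{(T)}}-\overline g^{(T)}\|_{L_2}^2\le\kappa\,4^T/M .
\]
\end{proposition}

\begin{theorem}\label{thm:ker}
Assume (A2). Let $k$ be any continuous positive semidefinite kernel with $k(x,x)\le12$ for which (A3) holds, and put $V=2+24\|g_\rho\|_\cH^2$. Then
\[
\E\|\overline g^{(T)}-g_\rho\|_{L_2}^2\le2\lambda^{2r}\|\Sigma^{-r}g_\rho\|_{L_2}^2+\frac{\|g_\rho\|_\cH^2}{2\lambda\eta^2(T+1)^2}+\frac{V\cN(\lambda)}{T+1}.
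\]
\end{theorem}

\subsection{Convergence Rates for Neural Networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M\ge M_0:=\lceil\kappa\max\{T^6,\,2\cdot4^T/(\epsilon\delta)\}\rceil$.
By Proposition~\ref{prop:net} and Markov's inequality, $\E\|g_{\overline\Theta^{(T)}}-\overline g^{(T)}\|_{L_2}^2\le\epsilon/2$ with probability at least $1-\delta$ over $\Theta^{(0)}$. On this event,
\begin{equation}\label{eq:transfer}
\E\|g_{\overline\Theta^{(T)}}-g_\rho\|_{L_2}^2\le\epsilon+2\,\E\|\overline g^{(T)}-g_\rho\|_{L_2}^2,
\end{equation}
and Theorem~\ref{thm:ker} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By (A4),
\[
\cN(\lambda)\le\int_0^\infty\frac{L\,\mathrm du}{L+\lambda u^\beta}=\Big(\frac L\lambda\Big)^{1/\beta}\int_0^\infty\frac{\mathrm du}{1+u^\beta}.
\]
The choice of $\lambda$ gives $\lambda^{2r}=\lambda^{-1/\beta}/T=T^{-2r\beta/(2r\beta+1)}$.
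Since $r\ge1/2$, it also gives $\lambda T\ge1$, so $1/(\lambda T^2)\le1/T\le\lambda^{2r}$.
Substitute these bounds and \eqref{eq:norms} into \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:net}}\label{app:net}

\begin{proof}
Here $O(\cdot)$ hides deterministic constants that depend only on $C$. Put $\tau=T^3/\sqrt M\le\kappa^{-1/2}\le1$, and let
\[
\Phi(x)=\nabla_\Theta g_{\Theta^{(0)}}(x),\qquad
k_M(x,x')=\Phi(x)^\top\Phi(x')=\frac2M\sum_{j=1}^{M/2}\psi(b_j^{(0)};x,x').
\]
The summands are independent, are bounded by $12$ in absolute value, and have mean $k_\infty(x,x')$. Hence, for all $x,x'\in\cX$,
\begin{equation}\label{eq:mc}
\|\Phi(x)\|_2^2\le12,\qquad \E_0\big(k_M(x,x')-k_\infty(x,x')\big)^2\le288/M .
\end{equation}

\medskip\noindent\textbf{Linearize the update.}
Let $\Theta=\Theta^{(0)}+\Delta$ with $\|\Delta\|_2\le T$, so that $|a_j|\le2T$.
The Hessian of $\Theta\mapsto g_\Theta(x)$ is block diagonal, with one block per neuron.
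With $z=(x,\gamma)$, and with $\sigma',\sigma''$ evaluated at $b_j^\top x+\gamma c_j$, the $j$-th block is
\[
\frac1{\sqrt M}\begin{pmatrix}0&\sigma'z^\top\\ \sigma'z&a_j\sigma''zz^\top\end{pmatrix}.
\]
As $\|z\|_2^2\le2$, the Hessian has operator norm $O(T/\sqrt M)$. Since $g_{\Theta^{(0)}}=0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
g_\Theta(x)=\Phi(x)^\top\Delta+O(\tau),\qquad \nabla_\Theta g_\Theta(x)=\Phi(x)+O(\tau/T).
\end{equation}
Put $\Delta_t=\Theta^{(t)}-\Theta^{(0)}$. If $\|\Delta_t\|_2\le T$, then $y_t-\Phi(x_t)^\top\Delta_t=O(T)$, and \eqref{eq:taylor} turns \eqref{eq:sgd} into
\begin{equation}\label{eq:lin}
\Delta_{t+1}=(1-\eta\lambda)\Delta_t+\eta\big(y_t-\Phi(x_t)^\top\Delta_t\big)\Phi(x_t)+O(\tau).
\end{equation}
The symmetric matrix $(1-\eta\lambda)I-\eta\Phi(x_t)\Phi(x_t)^\top$ that multiplies $\Delta_t$ has eigenvalues in $[0,1]$.
The term $\eta y_t\Phi(x_t)$ has norm at most $1/2$, and so does the $O(\tau)$ term if $\kappa$ is large enough.
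By induction, $\|\Delta_t\|_2\le t$ for all $t\le T$, so \eqref{eq:lin} holds at every step.

\medskip\noindent\textbf{Compare with the reference ASGD.}
Let $u_t(x)=\Phi(x)^\top\Delta_t-g^{(t)}(x)$. Multiplying \eqref{eq:lin} by $\Phi(x)^\top$ and subtracting \eqref{eq:ref} gives
\begin{equation}\label{eq:diff}
u_{t+1}(x)=(1-\eta\lambda)u_t(x)-\eta\,u_t(x_t)\,k_\infty(x_t,x)+\zeta_t(x),
\end{equation}
where
\[
\zeta_t(x)=\eta\big(y_t-\Phi(x_t)^\top\Delta_t\big)\big(k_M(x_t,x)-k_\infty(x_t,x)\big)+O(\tau).
\]
For a random function $f$, write $\rms{f}=(\E_0\E\|f\|_{L_2}^2)^{1/2}$.
Since $x_t$ is independent of $\Theta^{(0)}$, \eqref{eq:mc} gives $\rms{\zeta_t}=O(T/\sqrt M)+O(\tau)=O(\tau)$.
Since $x_t$ is independent of $u_t$, we have $\E_0\E[u_t(x_t)^2]=\rms{u_t}^2$.
Using $\eta|k_\infty|\le1/2$ and the triangle inequality in \eqref{eq:diff},
\[
\rms{u_{t+1}}\le\tfrac32\rms{u_t}+O(\tau),\qquad u_0=0 .
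\]
Thus $\rms{u_t}=O((3/2)^T\tau)=O(2^T/\sqrt M)$ for $t\le T$.
Finally, $\overline\Theta^{(T)}$ is within distance $T$ of $\Theta^{(0)}$, so \eqref{eq:taylor} gives
\[
g_{\overline\Theta^{(T)}}-\overline g^{(T)}=\frac1{T+1}\sum_{t=0}^Tu_t+O(\tau).
\]
Therefore $\rms{g_{\overline\Theta^{(T)}}-\overline g^{(T)}}=O(2^T/\sqrt M)$, which is the claim after enlarging $\kappa$.
\end{proof}

\paragraph{Remark (polynomial width).}
Although Theorem~\ref{thm:main} does not need it, $4^T$ can be replaced by $T^{10}$ in Proposition~\ref{prop:net}, and hence in $M_0$.
Let $v_t=\sum_{s<t}(1-\eta\lambda)^{t-1-s}\zeta_s$. It is independent of $x_t$, and $\rms{v_t}=O(T\tau)$.
By \eqref{eq:diff}, $w_t=u_t-v_t$ satisfies $w_0=0$ and
\[
w_{t+1}=(1-\eta\lambda)w_t-\eta\,w_t(x_t)K_{x_t}-\eta\,v_t(x_t)K_{x_t}.
\]
So $w_t\in\cH$. The map $w\mapsto(1-\eta\lambda)w-\eta w(x_t)K_{x_t}$ has norm at most $1$ on $\cH$, whence $\|w_t\|_\cH\le\sum_{s<t}|v_s(x_s)|$.
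It follows that $\rms{u_t}=O(T^2\tau)=O(T^5/\sqrt M)$.

\section{Proof of Theorem~\ref{thm:ker}}\label{app:ker}

All inner products in this section are in $\cH$. Put
\[
Q=I-\eta(\Sigma+\lambda I),\qquad S_n=\eta\sum_{j=0}^{n-1}Q^j=(I-Q^n)(\Sigma+\lambda I)^{-1}.
\]
These operators are diagonal in the basis $(e_i)$, and
\begin{equation}\label{eq:ops}
0\preceq Q\preceq I,\qquad 0\preceq S_n\preceq(\Sigma+\lambda I)^{-1},\qquad 0\preceq S_n\Sigma\preceq I .
\end{equation}
Given the examples before time $t$, the conditional mean of $(y_t-g^{(t)}(x_t))K_{x_t}$ is $\Sigma(g_\rho-g^{(t)})$. Hence the variables
\[
\xi_t=\big(y_t-g^{(t)}(x_t)\big)K_{x_t}-\Sigma\big(g_\rho-g^{(t)}\big),
\]
each of which is bounded, are martingale differences.
The update \eqref{eq:ref} reads $g^{(t+1)}=Qg^{(t)}+\eta\Sigma g_\rho+\eta\xi_t$, so
\begin{equation}\label{eq:closed}
g^{(t)}=S_t\Sigma g_\rho+\eta\sum_{s<t}Q^{t-1-s}\xi_s .
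\end{equation}
We use this formula twice, first at a single input and then averaged over $t$.

\begin{lemma}\label{lem:noise}
For all $t\ge0$ and $h\in\cH$, we have $\E\langle\xi_t,h\rangle^2\le V\langle h,\Sigma h\rangle$.
\end{lemma}

\begin{proof}
Suppose the claim holds at all times $s<t$, which is vacuous for $t=0$. Fix $x\in\cX$.
By \eqref{eq:closed} and \eqref{eq:ops},
\[
\big(g_\rho(x)-\E g^{(t)}(x)\big)^2=\langle(I-S_t\Sigma)g_\rho,K_x\rangle^2\le12\|g_\rho\|_\cH^2 .
\]
Martingale differences are uncorrelated, so the induction hypothesis and $Q^{2j}\Sigma\preceq Q^j\Sigma$ give
\begin{align*}
\Var\big(g^{(t)}(x)\big)&=\eta^2\sum_{s<t}\E\langle\xi_s,Q^{t-1-s}K_x\rangle^2
\le\eta^2V\sum_{j<t}\langle K_x,Q^{2j}\Sigma K_x\rangle\\
&\le\eta V\langle K_x,S_t\Sigma K_x\rangle\le12\eta V\le V/2 .
\end{align*}
The example $(x_t,y_t)$ is independent of $g^{(t)}$. Therefore, for $\rho_X$-almost every $x$,
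\begin{align*}
\E\big[(y_t-g^{(t)}(x_t))^2\,\big|\,x_t=x\big]
&=\Var(Y\mid X=x)+\big(g_\rho(x)-\E g^{(t)}(x)\big)^2+\Var\big(g^{(t)}(x)\big)\\
&\le1+12\|g_\rho\|_\cH^2+V/2=V .
\end{align*}
Subtracting a conditional mean does not increase a second moment, so
\[
\E\langle\xi_t,h\rangle^2\le\E\big[(y_t-g^{(t)}(x_t))^2\,h(x_t)^2\big]\le V\|h\|_{L_2}^2=V\langle h,\Sigma h\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ker}]
Let $g_\lambda=(\Sigma+\lambda I)^{-1}\Sigma g_\rho$, so that $S_t\Sigma g_\rho=(I-Q^t)g_\lambda$ and $\|g_\lambda\|_\cH\le\|g_\rho\|_\cH$.
Averaging \eqref{eq:closed} over $t=0,\dots,T$ gives
\begin{equation}\label{eq:avg}
\overline g^{(T)}-g_\rho=-\lambda(\Sigma+\lambda I)^{-1}g_\rho-\frac{S_{T+1}\,g_\lambda}{\eta(T+1)}+\frac1{T+1}\sum_{s<T}S_{T-s}\,\xi_s .
\end{equation}

\medskip\noindent\textbf{Bound the bias term.}
The first two terms are deterministic.
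From $\lambda_i^r\lambda^{1-r}\le\lambda_i+\lambda$, from $4\lambda\lambda_i\le(\lambda_i+\lambda)^2$ and from \eqref{eq:ops},
\[
\|\lambda(\Sigma+\lambda I)^{-1}g_\rho\|_{L_2}^2\le\lambda^{2r}\|\Sigma^{-r}g_\rho\|_{L_2}^2,\qquad
\|S_{T+1}g_\lambda\|_{L_2}^2\le\sum_i\frac{\lambda_i\langle g_\lambda,e_i\rangle^2}{(\lambda_i+\lambda)^2}\le\frac{\|g_\rho\|_\cH^2}{4\lambda}.
\]
With $\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$, these give the first two terms of the theorem.

\medskip\noindent\textbf{Bound the noise term.}
By \eqref{eq:ops} and Lemma~\ref{lem:noise} with $h=e_i$,
\[
\E\|S_{T-s}\,\xi_s\|_{L_2}^2\le\sum_i\frac{\lambda_i\,\E\langle\xi_s,e_i\rangle^2}{(\lambda_i+\lambda)^2}\le V\sum_i\frac{\lambda_i^2}{(\lambda_i+\lambda)^2}\le V\cN(\lambda).
\]
The $T$ terms $S_{T-s}\xi_s$ are martingale differences, so all cross terms involving them vanish in the expected squared $L_2$ norm of \eqref{eq:avg}.
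They therefore contribute at most $TV\cN(\lambda)/(T+1)^2\le V\cN(\lambda)/(T+1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}.

\section{Proof of Corollary~\ref{cor:relu}}

This corollary alone needs the spectrum of a particular kernel, which we quote.
For the ReLU $\sigma$ and the uniform distribution on $\mathbb{S}^{d-1}$, the integral operator of each of the kernels
\[
\E_b[\sigma(b^\top x)\sigma(b^\top x')],\qquad \E_b[\sigma'(b^\top x)\sigma'(b^\top x')],\qquad x^\top x'\,\E_b[\sigma'(b^\top x)\sigma'(b^\top x')]
\]
acts on the spherical harmonics of degree $m\ge1$ as multiplication by a number in $[0,C_d\,m^{-d}]$, where $C_d$ depends only on $d$ \citep{bach,bietti,geifman}.
The harmonics of degree at most $m$ span a space of dimension $O(m^{d-1})$.
Hence the NTK $k$ of the ReLU satisfies (A4) with $\beta=d/(d-1)$ and with $L$ depending only on $d$.

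\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Let $k^{(s)}$ be the NTK of $\sigma^{(s)}$.
For $x\in\mathbb{S}^{d-1}$ the variable $b^\top x$ has a density, so bounded convergence shows that $k$ is continuous and that $k^{(s)}\to k$ pointwise. All these kernels are bounded by $12$.

Write $\mathcal R(k)$ for the value of $\E\|\overline g^{(T)}-g_\rho\|_{L_2}^2$ when \eqref{eq:ref} is run with the kernel $k$.
By \eqref{eq:ref}, $\overline g^{(T)}(x)$ is a fixed polynomial in the labels and in the finitely many values $k(x_t,x_{t'})$ and $k(x_t,x)$.
So $\mathcal R(k^{(s)})\to\mathcal R(k)$ by bounded convergence, and $\mathcal R(k^{(s)})\le\mathcal R(k)+\epsilon/4$ for all large $s$.

Fix such an $s$. Inequality \eqref{eq:transfer} used only (A1) and (A2), so we may apply it to $\sigma^{(s)}$ with $\epsilon/2$ in place of $\epsilon$.
For all large $M$, with probability at least $1-\delta$,
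\[
\E\|g_{\overline\Theta^{(T)}}-g_\rho\|_{L_2}^2\le\epsilon/2+2\mathcal R(k^{(s)})\le\epsilon+2\mathcal R(k).
\]
By (A3$'$), Theorem~\ref{thm:ker} applies to $k$. The computation in the proof of Corollary~\ref{cor:rate} then gives \eqref{eq:rate} with $\beta=d/(d-1)$, which is the stated bound.
\end{proof}

\end{document}
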